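# Solving $L_p$ Robust Markov Decision Processes to Doubly Exponential Accuracy at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Levy, Wang and Mannor solve `s`-rectangular $L_p$ robust Markov decision processes (MDPs) of small radius by regularized value iteration. Its cost is at least linear in the horizon $H=1/(1-\gamma)$ and in $\log(1/\epsilon)$. We improve both dependences exponentially and remove the restriction on the radius. For every rational $p\ge1$ and for $p=\infty$, an $\epsilon$-optimal value and policy can be computed with
$$\mathrm{poly}\big(S,\ A,\ \log H,\ \log\log(1/\epsilon)\big)$$
arithmetic operations, where $S$ and $A$ count states and actions. The bound covers `s`- and `sa`-rectangular sets, reward and kernel noise, and forbidden transitions. It involves no gap, condition number or bit length. For $1<p<\infty$ we show that $\Omega(\log\log(1/\epsilon))$ operations are necessary, and that comparing optimal values exactly is polynomial-time equivalent to PosSLP, even when the discount factor is given in binary.

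## 1 Introduction

A robust MDP asks for the policy with the best worst-case return over a set of models. For rectangular sets, the optimal value is the fixed point of a contracting Bellman operator [1, 2, 3]. Building on [4], Kumar, Levy, Wang and Mannor [5] evaluated this operator for $L_p$ balls small enough to lie inside the simplex. They reduced policy improvement to a scalar equation and showed that the optimal policy is a threshold policy. Their cost is $O(\log(1/\epsilon)(S^2A+SA\log(A/\epsilon)))$, which hides a factor of order $H\log H$.

Much more is now known for polyhedral sets. At a fixed discount, `sa`-rectangular $L_1$ and $L_\infty$ problems are strongly polynomial [6, 7, 8]. Closest to our work, Suilen and Pérez [9] proved that the threshold problem for `s`-rectangular rational polytopes is PosSLP-complete, with the discount in binary. (PosSLP asks whether an integer arithmetic circuit has positive output.) Their upper bound computes exponentially many bits of the value with a circuit of size polynomial in the input length.

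These results do not cover the curved balls with $1<p<\infty$. There, a recent fixed-point theorem (Fact 1 below) gives a cost polynomial in $\log H$ and $\log(1/\epsilon)$. For the exact problem with one action and integer $p$, Asadi et al. [7] proved hardness for sums of $p$th roots and membership in $\exists\mathbb R$.

**Contributions:**

- We solve all rectangular $L_p$ robust MDPs with $\mathrm{poly}(S,A,\log H,\log\log(1/\epsilon))$ operations, uniformly over real input data (Theorem 5).
- We carry out policy improvement at any radius, where the scalar equation of [5] no longer applies, at a cost polynomial in $\log\log(1/\epsilon)$ (Theorem 4).
- We show that the near-optimal strategies of both players change at only polynomially many scales of accuracy (Theorems 1 and 2).
- For $1<p<\infty$ we prove a doubly logarithmic lower bound, and we show that exact comparison of values is PosSLP-complete (Theorem 6).

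Our polynomial has large degree, so the gain over [5] is for long horizons or high accuracy. Fact 1 is used in one step only. Without it, the same proof gives the operation bound with $H$ in place of $\log H$.

## 2 Preliminary

### 2.1 Notations

The exponent $p\in[1,\infty]$ is fixed and is rational or infinite, and $1/p+1/q=1$. The constants $c,C$, the $O(\cdot)$ notation and the polynomials "poly" depend only on $p$. We write $\Delta_D$ for the simplex on $D$ and $x_+=\max(x,0)$. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. All accuracies are at most $1/4$.

### 2.2 Markov Decision Processes

There are $S$ states, $A$ actions and a discount $\gamma\in[0,1)$. We put $H=1/(1-\gamma)$ and $n=16SA$. A model $\omega$ assigns to each state $s$ a pair $\omega_s=(r,P)$ of rewards $r_a$ and transition rows $P_a$. For an action distribution $\pi_s$, define
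$$L_v(\pi_s,\omega_s)=\sum_a\pi_s(a)\big(r_a+\gamma\langle P_a,v\rangle\big).$$
The value $v^\pi_\omega$ solves the linear system $v(s)=L_v(\pi_s,\omega_s)$. The inverse of the system matrix has $\infty$-norm at most $H$.

### 2.3 Robust Markov Decision Processes

We are given nominal rewards $R_0$, sets $D_{s,a}$ of allowed successors, and nominal rows $P_0(\cdot|s,a)\in\Delta_{D_{s,a}}$. The `s`-rectangular set $\mathcal U^{\mathtt s}_p$ admits at state $s$ every $(r,P)$ with
$$\|r-R_0(s,\cdot)\|_p\le\alpha_s,\qquad P_a\in\Delta_{D_{s,a}},\qquad \|P-P_0(\cdot|s,\cdot)\|_p\le\beta_s .$$
The `sa`-rectangular set $\mathcal U^{\mathtt{sa}}_p$ imposes the two ball constraints on each action separately. For $p=\infty$, an `s`-rectangular set is `sa`-rectangular. We scale rewards so that $|R_0|\le1$ and $\alpha\le1$. We may assume $\beta\le2A$, since a larger radius gives the same set. The sets of [5] are the special case in which nonnegativity of $P$ is automatic.

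The operator $(\mathcal Tv)(s)=\max_{\pi_s}\min_{\omega_s}L_v(\pi_s,\omega_s)$ is a $\gamma$-contraction. Its fixed point $v^*$ is the optimal robust value [3]. Thus $\|v^*\|_\infty\le2H$ and
$$\|v-v^*\|_\infty\le H\|\mathcal Tv-v\|_\infty\le2H\|v-v^*\|_\infty. \tag{1}$$
An admissible pair $(\pi_s,\omega_s)$ is an *$\eta$-saddle at $v$* if
$$\max_{\pi'_s}L_v(\pi'_s,\omega_s)-\min_{\omega'_s}L_v(\pi_s,\omega'_s)\le\eta .$$

### 2.4 Two known tools

**Fact 1** ([9, Theorem 10], credited there to reference 33 of that paper). *Let $f:[-1,1]^d\to[-1,1]^d$ be a $(1-2^{-b})$-contraction in the $\infty$-norm. Suppose an oracle, given a dyadic point $x$ and an integer $m$, returns an $m$-bit dyadic point of the cube within $2^{-m}$ of $f(x)$. Then a deterministic algorithm finds the fixed point within $2^{-k}$. Its bit complexity, including all query and answer bits, is polynomial in $d+b+k$.*

**Fact 2** ([10, 11]). *Consider first-order formulas over the reals with a bounded number of variables. Quantifier elimination, deciding truth, and listing the realizable sign patterns of the polynomials take a number of operations polynomial in the formula's length and degree. If the formula defines one number in $[-R,R]$, approximating it within $\xi$ costs an additional factor $\log\log(4+R/\xi)$.*

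## 3 Method

We combine a step that always halves the error with a step that evaluates a greedy pair of strategies. The second step is much faster, except when the error is close to one of polynomially many scales. Theorems 1 and 2 count these scales. Theorem 3 analyzes policy evaluation, and Theorem 4 implements policy improvement.

**Definition.** Let $Y(t)$ be sets in a metric space that increase with $t$. A number $t>0$ is *$\delta$-critical* for $Y$ if some point of $Y(t/\delta)$ has no point of $Y(\delta t)$ within distance $\delta$. The family *has $N$ scales* if, for every $\delta\le1/n$, its $\delta$-critical numbers are covered by $N$ intervals of the form $[x,x/\delta]$.

We apply this to the near-optimal strategies at $v^*$:
$$\Pi_s(t)=\{\pi_s:\ \min_{\omega_s}L_{v^*}(\pi_s,\omega_s)\ge v^*(s)-t\},$$
$$X_s(t)=\{P:\ \text{some admissible }(r,P)\text{ has }\max_{\pi_s}L_{v^*}(\pi_s,(r,P))\le v^*(s)+t\}.$$
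The distances are $\|\pi_s-\pi'_s\|_1$ and $|P-P'|=\max_a\|P_a-P'_a\|_1$. By the minimax theorem, both families are nonempty at $t=0$.

### 3.1 `Sa`-rectangular $L_p$ robust Markov Decision Processes

**Theorem 1.** *For $\mathcal U^{\mathtt{sa}}_p$, each $\Pi_s$ has $O(A)$ scales and each $X_s$ has $O(AS^9)$ scales.*

*Proof.* Here $\Pi_s(t)=\{\pi_s:\sum_a\pi_s(a)g_a\le t\}$ for action gaps $g_a\ge0$, one of which is zero. Suppose no gap lies in $(\delta t,2t/\delta^2)$. A point of $\Pi_s(t/\delta)$ then puts mass at most $\delta/2$ on gaps above $\delta t$. Moving that mass to a zero gap gives a point of $\Pi_s(\delta t)$.

The family $X_s$ is a product over actions, and Lemma 3 in Appendix D applies to each factor. ∎

### 3.2 `S`-rectangular $L_p$ robust Markov Decision Processes

The actions now compete for two shared budgets, and optimal policies may be stochastic. The number of scales is still polynomial.

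**Theorem 2.** *For $\mathcal U^{\mathtt s}_p$, each $\Pi_s$ and each $X_s$ has $O((SA)^9)$ scales.*

*Proof.* The case $p=\infty$ is Theorem 1. Otherwise apply Lemmas 3 and 4 in Appendix D. ∎

The remaining results hold for both kinds of rectangularity.

**Theorem 3** (Policy evaluation). *Let $\|v-v^*\|_\infty\le t$, $\eta\le t$ and $\delta\le1/n$. Suppose $t$ is not $\delta$-critical for any $\Pi_s$ or $X_s$. If every $(\pi_s,\omega_s)$ is an $\eta$-saddle at $v$, then*
$$\|v^\pi_\omega-v^*\|_\infty\le H(2\delta t+\eta).$$

*Proof.* Write $\omega_s=(r,P)$. Since $|L_v-L_{v^*}|\le t$, we have $\pi_s\in\Pi_s(3t)$ and $P\in X_s(3t)$. Choose $P'\in X_s(\delta t)$ with $|P-P'|\le\delta$, and let $\omega_s'=(r',P')$ witness this membership. The inequality $L_v(\pi_s,\omega_s)\le L_v(\pi_s,\omega'_s)+\eta$ gives
$$L_{v^*}(\pi_s,\omega_s)\le L_{v^*}(\pi_s,\omega'_s)+\gamma\sum_a\pi_s(a)\langle P'_a-P_a,v-v^*\rangle+\eta\le v^*(s)+2\delta t+\eta .$$
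Likewise choose $\pi'_s\in\Pi_s(\delta t)$ within $\delta$ of $\pi_s$. Then
$$L_{v^*}(\pi_s,\omega_s)\ge L_{v^*}(\pi'_s,\omega_s)+\gamma\sum_a(\pi'_s-\pi_s)(a)\langle P_a,v-v^*\rangle-\eta\ge v^*(s)-2\delta t-\eta .$$
So $v^*$ solves the linear system for $v^\pi_\omega$ with residual at most $2\delta t+\eta$. ∎

**Theorem 4** (Policy improvement). *Let $\|v\|_\infty\le6H$. With $\mathrm{poly}(S,A,\log\log(H/\eta))$ operations one can compute $\pi_s$, and the entries of $\omega_s$ within $\eta$, for some $\eta$-saddle $(\pi_s,\omega_s)$ at $v$.*

The proof, in Appendix E, encloses an optimal adversary in a box and shrinks the box using piecewise quadratic approximations of the balls. Theorem 4 supplies all evaluations of $\mathcal T$ in the following algorithm.

**Algorithm 1.** Set $v=0$, $t=2H$ and $\eta=\epsilon/(12H^2)$. While $t>\epsilon$:

1. Apply Fact 1 with $k=1$ to the map $x\mapsto(\mathcal T(v+tx)-v)/t$, clipped to $[-1,1]^S$. For its output $x$, put $v'=v+tx$.
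2. Compute an $\eta$-saddle $(\pi_s,\omega_s)$ at $v$ for every state.
3. Compute $w$ within $\eta$ of $v^\pi_\omega$, and $w^+$ within $\eta$ of $\mathcal Tw$. Put $t'=H(\|w^+-w\|_\infty+\eta)$.
4. If $t'<t/2$, set $(v,t)=(w,t')$. Otherwise set $(v,t)=(v',t/2)$.

## 4 Time complexity

**Theorem 5** (Main). *For $\mathcal U^{\mathtt s}_p$ and $\mathcal U^{\mathtt{sa}}_p$ with arbitrary radii and supports, Algorithm 1 stops after*
$$O\big((SA)^{10}(\log(2SAH)+\log\log(1/\epsilon))\big)$$
*rounds with $\|v-v^*\|_\infty\le\epsilon$. Such a $v$, and a policy that is $\epsilon$-optimal at every state, can be computed deterministically with $\mathrm{poly}(S,A,\log H,\log\log(1/\epsilon))$ operations.*

The proof is in Appendix F. All costs in Table 1 are polynomial in $S$ and $A$.

**Table 1: Dependence on horizon and accuracy**

| Method | Sets | Horizon | Accuracy |
|---|---|---|---|
| Value iteration [5] | `s`, `sa`, small radii | $H\log H$ | $\log(1/\epsilon)$ or its square |
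| Policy iteration [6, 7, 8] | `sa`, $p\in\{1,\infty\}$ | $\mathrm{poly}(H)$ | exact |
| Fact 1 with a convex solver | `s`, `sa` | $\mathrm{poly}(\log H)$ | $\mathrm{poly}(\log(1/\epsilon))$ |
| **Theorem 5** | `s`, `sa` | $\mathrm{poly}(\log H)$ | $\mathrm{poly}(\log\log(1/\epsilon))$ |

In the *comparison problem*, the input is a rational instance, two states and a rational $\tau$. The question is whether $v^*(s)-v^*(s')>\tau$. Taking $s'$ absorbing with zero reward gives the threshold problem.

**Theorem 6.** *Let $1<p<\infty$.*

1. *There is a fixed rational instance on which any algorithm that starts from the data and the constant $1$ needs $\log_2\log_2(1/\epsilon)-O(1)$ operations to approximate $v^*$ within $\epsilon$.*
2. *The comparison problem, with $\gamma$ in binary, lies in $\mathrm P^{\mathrm{PosSLP}}$.*
3. *It is PosSLP-hard for every fixed rational $\gamma\in(0,1)$. This holds for $\mathcal U^{\mathtt s}_p$ with two actions and $\beta=0$, which lies within the model of [5]. It also holds with one action and $\alpha=0$.*

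The proof is in Appendix G.

## 5 Conclusion and future work

Rectangular $L_p$ robust MDPs can be solved to exponentially many bits with polynomially many operations, at any radius and discount. For curved balls, exact comparison of values is PosSLP-complete under Turing reductions. We leave open a practical bound in $S$ and $A$, the optimal power of $\log\log(1/\epsilon)$, and the removal of $\log H$. Our hardness proof compares two states, and we do not claim hardness for the threshold problem at a single state.

## A How to read the appendix

1. Appendix B discusses related work and the origin of the techniques.
2. Appendix C contains two helper lemmas on scales.
3. Appendix D completes the proofs of Theorems 1 and 2.
4. Appendices E, F and G prove Theorems 4, 5 and 6.

## B Related Work

**Policy iteration.** Evaluating a greedy pair is the Newton step of Pollatschek and Avi-Itzhak [12]. Badger, Huang and Petrik [13] use Bellman residuals to make it converge. Charging slow iterations to a few scales follows Ye's action elimination [14] and the crossover events of Vavasis and Ye [15]. Our addition is to count the scales for two players with continuous, coupled strategy sets.

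**Bellman updates.** Ho, Petrik and Wiesemann [16] give fast `s`-rectangular updates by decomposing over actions. Solving separable quadratic programs in a multiplier space of fixed dimension is classical [17]. Combining bisection with Newton steps to reach doubly logarithmic cost is familiar from polynomial root finding [11].

**Exact computation.** Deciding signs through very accurate unit-cost computation follows [19, 9]. Our hardness proof represents numbers as differences, as in [20], and extracts products from a Taylor expansion, as in [21].

## C Scales

**Lemma 1.** *Let $K\ge2$ and $N\ge1$. For each $\delta\le1/K$, let $B(\delta)$ be covered by $N$ intervals $[x,x/\delta]$. Let $t_0,\dots,t_m>\epsilon$ satisfy $t_{i+1}\le t_i/2$. Suppose also that $t_{i+1}\le K\sqrt\delta\,t_i$ whenever $\delta\le 1/K$ and $t_i\notin B(\delta)$. Then*
$$m=O\big(N(\log K+\log\log(4t_0/\epsilon))\big).$$

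*Proof.* Put $\delta_j=K^{-4\cdot2^j}$. If $t_i\notin B(\delta_j)$, then $t_{i+1}\le\delta_j^{1/4}t_i$. An interval covering $B(\delta_{j+1})$ has endpoint ratio $\delta_j^{-2}$, so it contains at most nine terms outside $B(\delta_j)$. The set $B(\delta_0)$ contains $O(N\log K)$ terms.

Choose $J=O(\log\log(4t_0/\epsilon))$ with $\delta_J^{1/4}t_0\le\epsilon$. Every $t_i$ with $i<m$ lies in $B(\delta_J)$. It therefore lies in $B(\delta_0)$, or in $B(\delta_{j+1})\setminus B(\delta_j)$ for some $j<J$. ∎

**Lemma 2.** *Let $Y_z(t)\subseteq[0,1]^k$ increase with $t$, and let $\{(z,t,y):y\in Y_z(t)\}$ be a fixed semialgebraic set. Then the number of scales of $Y_z$ is bounded independently of the parameter $z$.*

*Proof.* Being $\delta$-critical is a semialgebraic condition on $(z,\delta,t)$. Hence the critical numbers form a bounded number of intervals, uniformly in $z$ and $\delta$.

Suppose $t_1,t_2,\dots$ are $\delta$-critical and $t_{i+1}\ge t_i/\delta^2$. The witness for $t_i$ lies in $Y_z(\delta t_j)$ for all $j>i$. The witnesses are therefore more than $\delta$ apart in the $\infty$-norm, so there are at most $(1+1/\delta)^k$ of them.

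Let $\rho(\delta)\ge1$ be the supremum, over all $z$, of the endpoint ratio of an interval of $\delta$-critical numbers. We have just shown that $\rho(\delta)\le\delta^{-2(1+1/\delta)^k}$. Thus $\rho$ is a finite semialgebraic function, and it grows at most polynomially as $\delta\to0$. Together with the explicit bound, this gives $\rho(\delta)\le\delta^{-C}$ on $(0,1/2]$. Each critical interval is then covered by $\lceil C\rceil$ intervals of ratio $1/\delta$. ∎

We will use the following rule without comment. Suppose $t$ can be $\delta$-critical only if it is $\delta^C$-critical for one of some given families, or lies within a factor $\delta^{-C}$ of one of some given numbers. Then the number of scales is at most a constant times the total for those families, counting one for each number. Since $\delta\le1/n$, factors polynomial in $SA$ can be absorbed into $\delta^{-C}$.

## D Near-optimal strategies

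Fix a state and drop it from the notation. Put $u=v^*(s)$ and $b=\gamma v^*$. Write $R_a$ and $P^0_a$ for the nominal data.

### D.1 The adversary

**Lemma 3.** *Consider $A'\le A$ actions sharing one reward ball and one kernel ball. Let $X(t)$ consist of the admissible $P$ for which some admissible $r$ has $r_a+\langle P_a,b\rangle\le u+t$ for all these actions. If $X(0)\ne\emptyset$, then $X$ has $O((SA')^9)$ scales.*

*Proof for $1<p<\infty$.* On the product of the simplices, define the convex function
$$\Phi(P)=\big\|\big((R_a+\langle P_a,b\rangle-u)_+\big)_a\big\|_p-\alpha .$$
If $P\in X(t)$, then $\Phi(P)\le At$. Conversely, an admissible $P$ with $\Phi(P)\le t$ lies in $X(t)$, because a vector of norm at most $\alpha+t$ splits into vectors of norms at most $\alpha$ and $t$. Let $P\in X(t/\delta)$ and $\theta=\delta^C$ with $C$ large. Then $\Phi(P)\le t/\theta$.

*Step 1: ignoring the kernel ball.* For $t$ outside $O(S^2A')$ intervals, we find $P'$ in the product of simplices with $|P'-P|\le\theta$ and $\Phi(P')\le\theta t$.

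Let each row of $P^-$ be a point mass on an allowed state that minimizes $b$. This kernel minimizes $\Phi$, so $\tau:=-\Phi(P^-)\ge0$. If $\tau\ge2t/\theta^2$, take $P'=(1-\theta/2)P+(\theta/2)P^-$.

Otherwise $\Psi:=\Phi+\tau$ satisfies $\Psi(P)\le t/\theta^3$. Let $\Psi_a(P_a)$ be the value of $\Psi$ when all other rows are replaced by those of $P^-$. For $h\ge0$, the map $x\mapsto(h+x)^{1/p}-h^{1/p}$ is increasing and subadditive on $[0,\infty)$. Therefore
$$\max_a\Psi_a\le\Psi\le\sum_a\Psi_a .$$

The function $\Psi_a$ is nondecreasing in $\langle P_a,b\rangle$, so its sublevel sets are a simplex cut by a halfspace. Hence $P_a$ is a convex combination of points on edges of the simplex, each with $\Psi_a\le t/\theta^3$. On each edge, the sublevel sets form a semialgebraic family with boundedly many parameters, and Lemma 2 applies.

Suppose $t$ is not $\theta^3$-critical for any edge. Then each of these points is within $2\theta^3$ of a point with $\Psi_a\le\theta^3t$. The same convex combinations give $P'$, with $\Phi(P')\le\Psi(P')\le A\theta^3t\le\theta t$.

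*Step 2: returning to the ball.* Take $P^*\in X(0)$. If $|P-P^*|\le\delta$, we are done. Otherwise $\|P-P^*\|_p\ge\delta/S$, and in particular $\beta>0$. With $k=\max(p,2)$, uniform convexity of $L_p$ gives $\|(x+y)/2\|_p\le1-c\|x-y\|_p^k$ on the unit ball. Since $\beta\le2A$,
$$\big\|(1-\tfrac\delta4)P+\tfrac\delta4P^*-P^0\big\|_p\le\beta-\frac{c\,\delta\,(\delta/S)^k}{2(2A)^{k-1}}\le\beta-A\theta .$$
Hence $P''=(1-\delta/4)P'+(\delta/4)P^*$ lies in the ball. It satisfies $\Phi(P'')\le\theta t\le\delta t$ and $|P''-P|\le\theta+\delta/2\le\delta$.

*Proof for $p\in\{1,\infty\}$.* Write $P=P^0+y^+-y^-$ and $r=R-\rho$. Consider the linear program that minimizes $\sum_az_a^+$ over nonnegative variables with $y^-\le P^0$ and
$$\sum_i(y^+_{ai}-y^-_{ai})=0,\qquad r_a+\langle P_a,b\rangle-u=z_a^+-z_a^- .$$
For $p=1$, add the two budget equations, each with a slack variable. For $p=\infty$, add the bounds $y^\pm\le\beta$ and $\rho\le\alpha$ instead. The optimum is zero. A point of $X(t/\delta)$ lifts to a solution $x$ of cost at most $t/\delta^2$, and a solution of cost at most $\delta t$ projects into $X(\delta t)$.

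A *circuit* is a nonzero vector of minimal support in the kernel of the equation matrix. Its restriction to one action satisfies that action's two homogeneous equations. Any three such restrictions have linearly dependent images in the budget rows, so by minimality a circuit meets at most three actions. It thus involves at most eight rows and nine columns. Up to scaling, there are $O((SA')^9)$ circuits.

Let $x^*$ be optimal. By [18], $x-x^*$ is a sum of at most $n$ circuits whose signs agree with those of $x-x^*$. Adding any subset of them to $x^*$ preserves feasibility, and each has nonnegative cost. Call the $1$-norm of the $(y^+,y^-)$ part of a circuit its *size*. The sizes sum to at most $4A$.

Discard the circuits of size at most $\delta^2$. This moves $P$ by at most $\delta$. Each remaining circuit has cost-to-size ratio below $t/\delta^4$. If no circuit of the program has its ratio in $(\delta^2t,t/\delta^4)$, the remaining cost is at most $4A\delta^2t\le\delta t$. ∎

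### D.2 The agent

**Lemma 4.** *For $\mathcal U^{\mathtt s}_p$ with $p<\infty$, the family $\Pi$ has $O((SA)^9)$ scales.*

*Proof.* Let $(R+y^*,P^*)$ be an optimal adversary at $v^*$, with action values $Q^*_a\le u$. Put $I_{ai}=[0,1]\cap[P^0_{ai}-\beta,P^0_{ai}+\beta]$ for allowed successors $i$. In $\min_\omega L_{v^*}(\pi,\omega)$, introduce multipliers $\lambda,\lambda'\ge0$ for the $p$th powers of the two ball constraints, and $\mu_a$ for the row sums.

Strong duality holds with attainment. Indeed, the nominal model is strictly inside each ball of positive radius, and a ball of radius zero is enforced by the coordinate ranges. Consequently $u-\min_\omega L_{v^*}(\pi,\omega)$ is the minimum over the multipliers of the sum of the following terms:

- two *global* terms, $\lambda(\beta^p-\|P^*-P^0\|_p^p)$ and $\lambda'(\alpha^p-\|y^*\|_p^p)$;
- for each $a$, the term $\pi_a(u-Q_a^*)$ and the term
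$$\max_{|y|\le\alpha}\big[\pi_a(y_a^*-y)+\lambda'(|y^*_a|^p-|y|^p)\big];$$
- for each $a$ and allowed $i$, the term
$$\max_{y\in I_{ai}}\big[(\pi_ab_i-\mu_a)(P^*_{ai}-y)+\lambda(|P^*_{ai}-P^0_{ai}|^p-|y-P^0_{ai}|^p)\big].$$

There are at most $5SA$ terms. Each is nonnegative, convex and positively homogeneous in $(\pi,\mu,\lambda,\lambda')$. A term of action $a$ involves only $(\pi_a,\mu_a,\lambda,\lambda')$.

Let $J$ consist of the global terms and at most nine others. Define $Y_J(t)$ as the set of vectors $(\pi_a)$ in the unit cube, indexed by the actions occurring in $J$, for which some multipliers make every term of $J$ at most $t$. There are $O((SA)^9)$ choices of $J$. Each $Y_J$ belongs to one of finitely many semialgebraic families, so it has $O(1)$ scales by Lemma 2.

Put $\theta=\delta^2$, and suppose $t$ is not $\theta$-critical for any $Y_J$. Let $\pi\in\Pi(t/\delta)$. Its restrictions lie in the sets $Y_J(t/\theta)$. We seek $\pi'\in[0,1]^A$ with $\|\pi'-\pi\|_\infty\le\theta$, and multipliers that make all terms at most $\theta t$.

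For each action and each triple of its terms, consider the pairs $(\lambda,\lambda')$ for which this can be achieved for that triple and the global terms. These pairs form a convex set in the plane. Any three of the sets intersect, by the assumption on $Y_J$. By Helly's theorem, all of them share a point. Fix that point and apply Helly's theorem again in the $(\pi'_a,\mu_a)$ plane of each action. This gives $\pi'$ and $\mu$.

Finally, $\|\pi'\|_1\ge1/2$. By homogeneity, $\pi'/\|\pi'\|_1\in\Pi(10SA\theta t)\subseteq\Pi(\delta t)$. Its distance from $\pi$ is at most $2A\theta\le\delta$. ∎

## E Robust policy improvement

### E.1 Block programs

A *block program* has variables $x_j$, partitioned into blocks, and three global variables $g$. Its polytope $\mathcal K$ is given by:

- a bounded interval for each variable;
- optional bounds $|x_j|\le g_l$;
- two linear equations for each block, in that block's variables and $g$.

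The program minimizes $\phi_0$ over $\mathcal K$ subject to upper bounds on $\phi_1,\phi_2,\phi_3$. Each $\phi_k$ is a sum of convex piecewise quadratic functions of single variables $x_j$, plus a linear combination of the $g_l$ and, if $p<\infty$, the $|g_l|^p$.

**Lemma 5.** *Feasibility of a block program can be decided with a number of operations polynomial in its numbers of variables and pieces. If its value lies in $[-R,R]$, approximating the value within $\xi$ costs an additional factor $\log\log(4+R/\xi)$.*

*Proof.* For $\lambda\in(0,\infty)^4$, let $x(g,\lambda)$ be the unique minimizer of $\|x\|_2^2+\sum_k\lambda_k\phi_k$ on the fibre of $\mathcal K$ over $g$. Let $W\subset\mathbb R^4$ be the closure of the set of vectors $(\phi_k(x(g,\lambda),g))_k$. By compactness, each point of $W$ is attained on $\mathcal K$.

Conversely, take $(x^\circ,g)\in\mathcal K$ and minimize
$$\|x\|_2^2+\sum_k\exp\big(M(\phi_k(x,g)-\phi_k(x^\circ,g))\big)$$
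on the fibre. By the chain rule, the minimizer is some $x(g,\lambda)$. It satisfies $\phi_k\le\phi_k(x^\circ,g)+\log(4+\|x^\circ\|_2^2)/M$ for every $k$. Letting $M\to\infty$ shows that some point of $W$ is at least as good as $(x^\circ,g)$ in all four coordinates. So feasibility and the optimal value can be read from $W$. By Fact 2, it suffices to describe $W$ by a formula of polynomial length and degree in boundedly many variables.

The problem defining $x(g,\lambda)$ separates over blocks. Give the two equations of one block multipliers $\nu\in\mathbb R^2$. Each $x_j$ then minimizes a strictly convex piecewise quadratic function of one variable. Which piece or endpoint contains it is determined by the signs of polynomially many bounded-degree polynomials in $(g,\lambda,\nu)$.

List the realizable sign patterns. For each pattern, the block's solution minimizes a strictly convex quadratic on an affine subspace. By Cramer's rule, it is a rational function of $(g,\lambda)$ of polynomial degree. Eliminating $\nu$ from the sign conditions and the two equations describes the set of $(g,\lambda)$ where this function is valid.

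Now list the joint sign patterns, in $(g,\lambda)$, of these descriptions for all blocks. The dimension is bounded, so there are polynomially many. On each of them, the whole vector $x(g,\lambda)$ is one explicit rational function whose coordinates lie in known pieces. This gives the formula for $W$. ∎

For a program with only two constraints, we can also recover a point. Add an upper bound on the objective as the third constraint. For each coordinate in turn, approximate its minimum and restrict it to an interval of length $\xi$ containing that minimum. The program stays feasible throughout. The final box has side $\xi$ and contains a feasible point that meets the objective bound.

### E.2 Proof of Theorem 4

We treat $\mathcal U^{\mathtt s}_p$. For $\mathcal U^{\mathtt{sa}}_p$, apply the result to each action with a smaller tolerance and choose the best action.

**Reduction to a convex program.** Write $r_a=R_a+\alpha x_a$ and $P_{ai}=P^0_{ai}+\beta x_{ai}$, with all coordinates of $x$ in $[-1,1]$. For $p<\infty$ the balls become
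$$f_k(x):=\sum_{j\in J_k}|x_j|^p\le1\qquad(k=1,2),$$
where the *groups* $J_1$ and $J_2$ index reward and kernel coordinates. Let $Q_a(x)=r_a+\gamma\langle P_a,v\rangle$ and
$$F(x)=\max_\pi\Big[\langle\pi,Q(x)\rangle-\frac\eta2\|\pi\|_2^2\Big]=\min_u\Big[u+\frac1{2\eta}\sum_a(Q_a(x)-u)_+^2\Big].$$
Let $V^*$ be the minimum of $F$ over admissible $x$, and let $(\pi^*,x^*)$ be a saddle point of this regularized game.

The maximizer $\pi(x)$ is the Euclidean projection of $Q(x)/\eta$ onto the simplex, which can be computed by sorting. Suppose $x$ is admissible and $F(x)\le V^*+\xi'$. Strong concavity gives $\|\pi(x)-\pi^*\|_2^2\le2\xi'/\eta$. Moreover $\max_aQ_a(x)\le V^*+\xi'+\eta/2$, while $\pi^*$ guarantees at least $V^*$. Hence $(\pi(x),x)$ is an $\eta$-saddle when $\xi'=(\eta/nH)^C$. This remains true if the policy is computed from a $\xi'$-approximation of $x$.

Introduce variables $z_a=Q_a(x)-u$, bound $u$ and $z$ by $O(H)$, and let $f_0=u+\sum_a(z_a)_+^2/(2\eta)$. The linear constraints define a polytope $\mathcal K$ with one block for each action. For $p\in\{1,\infty\}$ we have a block program, and we are done.

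Now let $1<p<\infty$. Take $\xi=(\eta/nH)^{C'}$ with $C'$ large, and $\zeta=Cn\xi$. It suffices to approximate a point of $\mathcal K$ with
$$f_1,f_2\le1+\zeta,\qquad f_0\le V^*+2\xi, \tag{2}$$
because $x/(1+\zeta)$ is then admissible and has nearly the same value of $F$.

**Lower and upper approximations.** Put $d(x,y)=\big|\operatorname{sgn}(x)|x|^{p/2}-\operatorname{sgn}(y)|y|^{p/2}\big|$. We use the standard inequalities
$$\frac{|x|^p+|y|^p}2-\Big|\frac{x+y}2\Big|^p\ge c\,d(x,y)^2,\qquad |y|^p-|x|^p-p\operatorname{sgn}(x)|x|^{p-1}(y-x)\le C\,d(x,y)^2. \tag{3}$$
They follow from homogeneity and compactness, since all sides vanish to exactly second order at $x=y\neq0$.

We maintain a box of intervals $I_j$ for $j\in J_1\cup J_2$, initially $[-1,1]$. Let $\sigma_k$ be the largest squared $d$-diameter of an interval in group $k$, and let $m_j=\max_{x\in I_j}|x|$. We use two kinds of convex approximations $\underline f_k\le f_k\le\overline f_k$ on the box.

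*Type I.* Split each $I_j$ into $M=n^C$ equal parts. Use tangents for the lower function and chords for the upper one. Each part has squared $d$-diameter $O(\sigma_k/M)$, so (3) gives $\overline f_k-\underline f_k=O(n\sigma_k/M)$.

*Type II.* Sort $J_k$ by increasing $m_j$. Choose an initial segment $Z$ such that every $j\notin Z$ has $|I_j|\le m_j/2$ and $m_j^p\ge\xi$. For $j\notin Z$, use the Taylor polynomial of degree two at the midpoint, with the second derivative replaced by its minimum or maximum on $I_j$. Bound the contribution of $Z$ below by $w^p$ and above by $nw^p$, where $w(x)=\max_{j\in Z}|x_j|$ (zero if $Z$ is empty). One global variable per group represents $w$.

Coefficients and interval endpoints are computed by Fact 2 and rounded in the safe direction, with errors bounded by a large fixed power of $\xi/n$. Every margin used below is at least $\xi/n^C$, so rounding affects only constants.

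**One round.** For each of the $O(n^2)$ choices of an approximation for each group, do the following.

1. Let $V$ be the minimum of $f_0$ over the points of $\mathcal K$ in the box with $\overline f_1,\overline f_2\le1+\zeta$. Compute $\hat V\in[V,V+\xi]$. If this *inner program* is infeasible, put $V=\hat V=\infty$.
2. Compute the range of each $x_j$ over the set $\mathcal O$ of points of $\mathcal K$ in the box with $\underline f_1,\underline f_2\le1$ and $f_0\le\hat V$.

Then intersect each $I_j$ with all its computed ranges, and stop if an intersection is empty. All these tasks are block programs.

We show that within $\mathrm{poly}(n)\log\log(1/\xi)$ rounds some inner program has $V\le V^*+\xi$. Running that many rounds and recovering a point from the program with the least $\hat V$ then gives (2). So suppose that every inner program so far has $V>V^*+\xi$. Then $x^*$, with its optimal $u$ and $z$, lies in every $\mathcal O$ and remains in the box.

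**Distant points create slack.** Let $\theta=\min\{1/8,(2n3^p)^{-1/(p-1)}\}$. For points $y,y'$ of the box with $\underline f_k\le1$, put
$$\bar x=(1-2\theta)x^*+\theta y+\theta y'.$$
Say that an approximation has *resolution* $e$ if, for all such $y,y'$,
$$\max_{j\in J_k}d(y_j,x_j^*)^2>e\quad\Longrightarrow\quad\overline f_k(\bar x)\le1 .$$

Suppose $\sigma_k>\xi$. Type I has resolution $e=\sigma_k/10$. Indeed, convexity and (3) give
$$\overline f_k(\bar x)\le1+O(n\sigma_k/M)-2c\theta e,$$
which is at most $1$ when $M$ is a large enough power of $n$.

Next let $\delta$ be below a small constant, and suppose no $|x_j^*|^p$ with $j\in J_k$ lies in $(\delta\sigma_k,\sigma_k/\delta)$. Put $Z=\{j\in J_k:|x^*_j|^p\le\delta\sigma_k\}$. On $Z$ we have $m_j^p\le4\sigma_k$. Off $Z$ we have $m_j^p\ge\sigma_k/\delta$ and $|I_j|\le C\sqrt\delta\,m_j$. So $Z$ is an allowed initial segment, and the quadratic parts have total error $O(n\sqrt\delta\,\sigma_k)$. Also,
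$$w(\bar x)^p\le3^p\big(\delta\sigma_k+\theta^pw(y)^p+\theta^pw(y')^p\big).$$
Apply convexity and (3) to the coordinates outside $Z$, and use $n3^p\theta^p\le\theta/2$. This gives
$$\overline f_k(\bar x)\le1+Cn\sqrt\delta\,\sigma_k-\frac\theta2w(y)^p-2c\theta\sum_{j\in J_k\setminus Z}d(y_j,x_j^*)^2 .$$
If $j\in Z$ and $d(y_j,x_j^*)^2>e\ge4\delta\sigma_k$, then $w(y)^p\ge e/4$. Hence this Type II approximation has resolution $\max\{\xi/5,\ Cn\sqrt\delta\,\sigma_k/\theta\}$.

**Progress.** Call group $k$ *finished* if $\sigma_k\le\xi$. For a finished group choose Type I, so that $\underline f_k\le1$ implies $\overline f_k\le1+\zeta$. For an unfinished group choose the approximation with the best resolution $e_k$ established above. Consider $V$ and $\mathcal O$ for these choices.

Suppose that, for each unfinished group, $\mathcal O$ contains a point at squared distance more than $e_k$ from $x^*$ in some coordinate of that group. Take these points as $y$ and $y'$, using $x^*$ for a finished group. Then $\bar x$ is feasible for the inner program, so $V$ is finite. But
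$$f_0(\bar x)\le V^*+2\theta(\hat V-V^*)\le V^*+4\theta(V-V^*)<V,$$
a contradiction. So some unfinished group has no such point. For that group the new $\sigma_k$ is at most $5e_k$, allowing for rounding.

Neither $\sigma_k$ ever increases. Apply Lemma 1 to the rounds in which group $k$ makes this progress. Take $K=n^C$, and let $B(\delta)$ be the union of the intervals $[\delta|x_j^*|^p,|x_j^*|^p/\delta]$. There are $O(n(\log n+\log\log(1/\xi)))$ such rounds for each group. ∎

## F Time Complexity

*Proof of Theorem 5.* We first check the invariant $\|v-v^*\|_\infty\le t$. The clipped map in step 1 is a $\gamma$-contraction of the cube, and it fixes $(v^*-v)/t$. So $\|v'-v^*\|_\infty\le t/2$. By (1), $\|w-v^*\|_\infty\le t'$. Thus the invariant is preserved, and $t$ at least halves in each round.

Let $B(\delta)$ be the set of numbers that are $\delta$-critical for some $\Pi_s$ or $X_s$. By Theorems 1 and 2, it is covered by $O((SA)^{10})$ intervals of ratio $1/\delta$. If $t\notin B(\delta)$, Theorem 3 and (1) give
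$$t'\le2H\|w-v^*\|_\infty+2H\eta\le4H^2\delta t+6H^2\eta=4H^2\delta t+\epsilon/2 .$$
So either the algorithm stops or $t'\le8H^2\delta t$. Lemma 1 with $K=\max(n,8H^2)$ bounds the number of rounds.

We now bound the cost of a round. All arguments of $\mathcal T$ have norm at most $6H$. With $b=\lceil\log_2H\rceil$, Fact 1 makes $\mathrm{poly}(S,\log H)$ queries, each of precision $m\le\mathrm{poly}(S,\log H)$. To answer a query, evaluate $\mathcal T$ within $\epsilon2^{-m-1}$ by Theorem 4. Then rescale, clip, and round each coordinate with $O(m)$ operations.

In steps 2 and 3, call Theorem 4 with tolerance $(\eta/nH)^C$. Gaussian elimination then gives $w$ to the required accuracy, because the inverse of the system matrix has norm at most $H$. A round therefore costs $\mathrm{poly}(S,A,\log H,\log\log(1/\epsilon))$ operations.

To obtain a policy, run the algorithm with accuracy $\epsilon'=\epsilon/(3H)$ and compute $\epsilon'$-saddles at the output. Each $\pi_s$ lies in $\Pi_s(3\epsilon')$. The robust value of $\pi$ is therefore at least $v^*-3H\epsilon'=v^*-\epsilon$. ∎

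Step 1 can instead perform $\lceil2H\rceil$ steps of value iteration, each with error at most $t/(4H)$. This avoids Fact 1 and gives the bound with $H$ in place of $\log H$.

## G Exact values

This section proves Theorem 6.

### G.1 The lower bound

Take one state and two actions, with $R_0=0$, $\alpha=1$, $\beta=0$ and $\gamma=1/2$. Then $v^*=-2^{1-1/p}$, an irrational algebraic number. After $k$ operations, every computed number is rational with numerator and denominator at most $2^{2^{k+O(1)}}$. By Liouville's theorem, its distance from $v^*$ is at least $2^{-2^{k+O(1)}}$. ∎

The program may depend on $\epsilon$ in this argument. Algorithm 1 fits this model, since it can generate its tolerances by repeated squaring.

### G.2 Membership

Let $\ell$ be the input length, after rescaling the rewards. The number $v^*(s)-v^*(s')-\tau$ is defined by a formula with $\mathrm{poly}(\ell)$ variables, bounded degree and boundedly many quantifier alternations. By quantifier elimination [10, Chapter 14], it is a root of a nonzero integer polynomial whose degree and coefficient lengths are at most $2^{\mathrm{poly}(\ell)}$. So it is either zero or at least $2^{-2^{\mathrm{poly}(\ell)}}$ in absolute value.

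Since $\log H=O(\ell)$, Theorem 5 determines its sign with $\mathrm{poly}(\ell)$ operations and only rational constants. Every Boolean problem decidable in this way lies in $\mathrm P^{\mathrm{PosSLP}}$ [19]. ∎

### G.3 Hardness

Constants here may depend on $\gamma$. We build an instance that is acyclic apart from one absorbing state of value zero. Radii are zero and actions are identical unless stated otherwise.

A *signal* is a pair of states $(x^+,x^-)$. It represents the number $X=v^*(x^+)-v^*(x^-)$. Rewards give small rational constant signals. Swapping a pair negates its signal. Random transitions give any rational combination $\sum_ia_iX_i$ with $\sum_i|a_i|\le\gamma$.

**Squaring.** Let $m$ be the mean of the two values in a signal, and let $y=\gamma X/2$ be small. We give one gadget for each of the two claims.

- *Two actions, $\beta=0$.* A state with zero nominal rewards and $\alpha=1$ has actions leading to $x^+$ and $x^-$. By [5, Theorem 3], its value is $\gamma m-z(y)$, where $(z+y)^p+(z-y)^p=1$. Thus $z(y)=z_0-\frac{p-1}{2z_0}y^2+O(y^4)$ with $z_0=2^{-1/p}$.
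- *One action, $\alpha=0$.* Create four states with the values $\gamma v^*(x^\pm)\pm1$, one for each choice of signs. A new state has these four as its allowed successors, with the uniform nominal row and $\beta=1/4$. By [5, Theorem 1], its value is $\gamma^2m-\gamma\kappa(y)/4$, where
$$\kappa(y)=\big(2(1+y)^q+2(1-y)^q\big)^{1/q}=4^{1/q}\Big(1+\tfrac{q-1}2y^2+O(y^4)\Big).$$

In either case, make a second copy in which each transition to $x^+$ or $x^-$ is replaced by their uniform mixture. This copy has the same $m$ and has $y=0$. The two copies, suitably ordered, form a signal $cX^2+O(X^4)$ with $c>0$.

Using $4XY=(X+Y)^2-(X-Y)^2$, we obtain a gadget of constant size with output
$$c_0(XY\pm ZW)+O\big(\max(|X|,|Y|,|Z|,|W|)^4\big),\qquad0<c_0\le1. \tag{4}$$

**Simulation.** Given a circuit with output $N$, change its output to $2N-1$. This is nonzero, and it is positive exactly when $N>0$. Let $\ell$ be the length of the new circuit. All its values are at most $B=2^{2^\ell}$ in absolute value. Arrange it in $\ell$ layers of width $O(\ell)$, so that each layer contains $0$ and $1$ and each gate computes $xy\pm zw$ from the previous layer.

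Square a small constant signal $3\ell+C$ times using (4). This gives a signal $\epsilon_0$ with $0<\epsilon_0\le2^{-2^{3\ell+C}}$. Represent the inputs $0$ and $1$ by the signals $0$ and $\epsilon_0$. Simulate each gate by (4), and put $\epsilon_{i+1}=c_0\epsilon_i^2$.

By induction, a gate of value $x$ in layer $i$ has a signal within $\epsilon_ie_i$ of $\epsilon_ix$. Here $e_0=0$, and
$$e_{i+1}\le C_1(Be_i+B^4\epsilon_0^2)$$
as long as $e_i\le1$. Hence $e_\ell\le(2C_1B)^{\ell+4}\epsilon_0^2<1/2$ when $C$ is large enough. The output signal therefore has the sign of $2N-1$. The instance has $O(\ell^2)$ states and is constructed in polynomial time. ∎
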